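# A Short Complexity Proof for Corrected Volumetric Barrier Decomposition Algorithms in Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a 2006 report, Ariyawansa and Zhu stated polynomial iteration bounds for short-step and long-step volumetric barrier decomposition algorithms for two-stage stochastic semidefinite programs (SSDP's) with finitely many scenarios. We show that these theorems are false as printed. We then add one logarithmic term to each second-stage barrier, correct the formula for the Hessian, and give a short proof of both bounds with the original algorithmic parameters. The hypotheses are unchanged: strict feasibility, compact second-stage solution sets, linearly independent constraint matrices, exact subproblem solutions and a centered starting point. The proof also covers a purely volumetric correction, which meets the original bounds under a restriction on the dimensions. It uses one scalar Taylor expansion and a comparison of function values, and needs neither Kronecker product calculus nor self-concordant families.

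**AMS Subject Classifications:** 90C15, 90C22, 90C51

**Keywords:** Stochastic semidefinite programming, volumetric barrier, self-concordance, decomposition

## 1 Introduction

Zhao [13] proved polynomial complexity of a logarithmic barrier decomposition method for two-stage stochastic linear programs, and Mehrotra and Özevin [6] did the same for SSDP's. Ariyawansa and Zhu [2] proposed using the volumetric barrier of Vaidya [11] instead, building on its semidefinite analysis by Anstreicher [1]. Our statements about their work refer to the report [2]. We have not compared it with the journal version [3].

The problem has $K$ scenarios with probabilities $p_k>0$:

$$
\text{minimize } b^\top y+\sum_{k=1}^K p_kQ^{(k)}(y)\quad\text{subject to}\quad S_1(y):=\sum_{i=1}^{m_1}y_iA_i-C\succeq0, \tag{1}
$$

where $Q^{(k)}(y)$ is the optimal value of

$$
\text{minimize } (d^{(k)})^\top x^{(k)}\quad\text{subject to}\quad S_2^{(k)}(y,x^{(k)}):=\sum_{i=1}^{m_1}y_iW_i^{(k)}+\sum_{j=1}^{m_2}x_j^{(k)}T_j^{(k)}-D^{(k)}\succeq0. \tag{2}
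$$

The matrices are symmetric, of order $n_1$ in (1) and $n_2$ in (2). Put

$$
c_1:=225\sqrt{n_1},\qquad c_2:=225\,n_2^{3/2},\qquad N_0:=(m_1c_1+m_2c_2)(1+K).
$$

The main results of the report [2, Theorems 6 and 7] concern the number of Newton steps needed to reduce the barrier parameter from $\mu^0$ to $\epsilon$. The bounds are $O(\sqrt{N_0}\ln(\mu^0/\epsilon))$ for short steps and $O(N_0\ln(\mu^0/\epsilon))$ for long steps.

**These theorems cannot be proved as printed.** The second-stage barrier of [2] need not detect constraints that the recourse imposes on $y$. In §3.3 we give a problem with two variables that meets all the hypotheses and on which the algorithm fails, whatever step lengths it uses.

We therefore prove a corrected statement. Add $-225\ln\det S_2^{(k)}$ to each second-stage barrier, and use the true Hessian in Newton's method. Then **both bounds hold under the hypotheses of [2], with the same constants $c_1,c_2$, the same proximity thresholds and the same reduction factors** (Theorems 2 and 3). We also treat a correction with no logarithmic term. It attains the same bounds when $n_2\le n_1$ or $m_1\le m_2n_2$.

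Several ingredients are known. The estimates in Lemma 1 are, up to constants, those of Anstreicher [1], and we use his projection inequality. Combining volumetric and logarithmic barriers goes back to Vaidya and Atkinson [12]. Partial minimization is known to preserve self-concordance (see Chares [4] and Nesterov [8, §5.1]), and Chen and Mehrotra [5] analyzed decomposition for general self-concordant barriers. The estimates of §6 adapt the textbook analysis of path following [7, §4.2].

The established route to a result of this kind combines the Kronecker product calculations of [1] with the theory of self-concordant families [9, Chapter 3], as developed for recourse functions in [5, 13]. We shorten both parts. Diagonalizing along a line reduces the first to the Taylor expansion of a scalar function. The second is replaced by the observation that solving the subproblems again can only lower the barrier objective. The only optimization results quoted in the complexity proof are the textbook facts in Proposition 1.

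Section 2 contains these facts and the estimates for the volumetric barrier. The barriers and the counterexamples are in §3, self-concordance is in §4, the algorithms are in §5, and their complexity is in §6.

## 2 Preliminaries

We call a $\mathcal C^3$ function $\psi$ on an open convex set *self-concordant* if its Hessian is positive definite, it tends to $+\infty$ at every boundary point, and

$$
|D^3\psi(z)[h,h,h]|\le2\|h\|_z^3,\qquad\text{where }\|h\|_z^2:=D^2\psi(z)[h,h].
$$

Its Newton direction and Newton decrement are

$$
\Delta z:=-\nabla^2\psi(z)^{-1}\nabla\psi(z),\qquad \lambda(\psi,z):=\|\Delta z\|_z=\max_{h\ne0}\frac{D\psi(z)[h]}{\|h\|_z}.
$$

Multiplying $\psi$ by $\kappa^2$, with $\kappa>0$, preserves $\Delta z$ and multiplies $\lambda$ by $\kappa$. Let $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$.

**Proposition 1** (Nesterov [7, Theorems 4.1.11–4.1.14 and 4.2.4]). *Let $\psi$ be self-concordant and $\lambda:=\lambda(\psi,z)$.*

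1. *The point $z+\Delta z/(1+\lambda)$ lies in the domain, and $\psi$ is at most $\psi(z)-\omega(\lambda)$ there.*
2. *If $\lambda<1$, then $\psi$ has a minimizer $z^*$, with $\psi(z)-\psi(z^*)\le\omega_*(\lambda)$ and $\|z-z^*\|_z\le\lambda/(1-\lambda)$.*
3. *If $\lambda<1$, then $z+\Delta z$ lies in the domain, and its decrement is at most $(\lambda/(1-\lambda))^2$.*
4. *If $\lambda(\psi,\cdot)^2\le\vartheta$ everywhere, then $D\psi(z)[w-z]\le\vartheta$ for all $z,w$ in the domain.*

Let $\mathcal L$ be a space of symmetric $n\times n$ matrices with basis $L_1,\dots,L_m$. For $S\succ0$ define

$$
f(S):=-\ln\det S,\qquad H(S):=\big[\operatorname{tr}(S^{-1}L_aS^{-1}L_b)\big]_{a,b=1}^m,\qquad V_{\mathcal L}(S):=\tfrac12\ln\det H(S).
$$

Thus $H$ is the Hessian of $f$ along $\mathcal L$, and $V_{\mathcal L}$ is the corresponding volumetric barrier. A change of basis only adds a constant to $V_{\mathcal L}$.

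**Lemma 1.** *Let $S\succ0$ and let $B$ be any symmetric matrix. Let $\ell$ be the spectral norm of $S^{-1/2}BS^{-1/2}$, and let primes denote derivatives along $S+tB$ at $t=0$. With $V:=V_{\mathcal L}$:*

1. *$(f')^2\le nf''$, $\ |f'''|\le2\ell f''$ and $f''\ge\ell^2$.*
2. *$(V')^2\le mV''$ and $|V'''|\le22\,\ell V''$.*
3. *If $B\in\mathcal L$, then $V''\ge\ell^2/\sqrt n$.*

*Proof.* Applying one congruence to $S$, $B$ and all $L_a$ does not change $H(S+tB)$. So we may take $S=I$ and $B=\operatorname{diag}(\nu_1,\dots,\nu_n)$, and then choose the $L_a$ orthonormal. Part 1 follows from $f(I+tB)=-\sum_i\ln(1+t\nu_i)$.

Let $U$ have columns $\operatorname{vec}L_a$. For an $n\times n$ array $w$ put
$$\langle w\rangle:=U^\top\operatorname{diag}(\operatorname{vec}w)\,U.$$
Operations on arrays are entrywise. The map $w\mapsto\langle w\rangle$ is linear and order preserving. It satisfies $\langle1\rangle=I$, and $\langle w\rangle^2\preceq\langle w^2\rangle$ because $UU^\top\preceq I$. Define

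$$
s_{ij}:=\nu_i+\nu_j,\qquad q_{ij}:=\tfrac12(\nu_i^2+\nu_j^2),\qquad v:=q+\tfrac12s^2 .
$$

Then $|s|\le2\ell$, $s^2\le4q$ and $0\le v\le3q$. We have $H(I+tB)=\langle w(t)\rangle$, where

$$
w_{ij}(t)=\frac1{(1+t\nu_i)(1+t\nu_j)},\qquad\text{so that}\qquad w(t)=1-ts+t^2v-2t^3sq+O(t^4).
$$

Substitute this into $\ln\det(I+X)=\operatorname{tr}(X-X^2/2+X^3/3)+O(\|X\|^4)$. With $M:=\langle v\rangle-\frac12\langle s\rangle^2$, the coefficients give

$$
V'=-\tfrac12\operatorname{tr}\langle s\rangle,\qquad V''=\operatorname{tr}M,\qquad V'''=\operatorname{tr}\big(\langle s\rangle(2M+\langle v\rangle)\big)-6\operatorname{tr}\langle sq\rangle .
$$

Since $\langle s\rangle^2\preceq\langle s^2\rangle$, we have $M\succeq\langle q\rangle\succeq0$. Hence

$$
(V')^2\le\tfrac m4\operatorname{tr}\big(\langle s\rangle^2\big)\le m\operatorname{tr}\langle q\rangle\le mV'',\qquad |V'''|\le2\ell\,(2V''+3V'')+12\ell V''=22\,\ell V''.
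$$

Finally, if $0\ne B\in\mathcal L$, take $L_1=B/\|B\|_F$. By the Cauchy–Schwarz inequality,

$$
V''\ge\langle q\rangle_{11}=\frac{\sum_i\nu_i^4}{\sum_i\nu_i^2}\ge\frac{(\sum_i\nu_i^4)^{1/2}}{\sqrt n}\ge\frac{\ell^2}{\sqrt n}.\qquad\square \tag{3}
$$

## 3 Volumetric Barriers for SSDP's

### 3.1 Formulation

Write $x:=(x^{(1)},\dots,x^{(K)})$, $z:=(y,x)$ and $g^\top z:=b^\top y+\sum_kp_k(d^{(k)})^\top x^{(k)}$. Let $\mathcal D$ be the set of $z$ at which all $K+1$ slack matrices are positive definite, and let $\mathcal F_0$ be its projection onto the $y$-space. We keep the assumptions of [2].

**Assumption 1.** $\mathcal F_0\neq\emptyset$.

**Assumption 2.** For every $y\in\mathcal F_0$ and every $k$, the solution set of (2) is nonempty and compact.

**Assumption 3.** The $A_i$ are linearly independent, and so are the $T_j^{(k)}$ for each $k$.

Independence of the $A_i$ is implicit in [2], whose first-stage barrier is otherwise undefined. Put

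$$
V_1:=V_{\operatorname{span}\{A_i\}}(S_1),\qquad V_2^{(k)}:=V_{\operatorname{span}\{T_j^{(k)}\}}(S_2^{(k)}).
$$

Given second-stage barriers $G_k(y,x^{(k)})$, the barrier problem is to minimize

$$
\eta(\mu,y):=b^\top y+\mu c_1V_1(y)+\sum_{k=1}^K\min_{x^{(k)}}\Big\{p_k(d^{(k)})^\top x^{(k)}+\mu G_k(y,x^{(k)})\Big\}. \tag{4}
$$

We attach the probabilities to the costs only. Equation (11) of [2] also attaches them to the barriers, but its equation (28) and the analysis that follows do not.

The report takes $G_k=c_2V_2^{(k)}$. We use either of the following corrections:

$$
\textbf{(A)}\quad G_k:=c_2V_2^{(k)}+225f(S_2^{(k)}),\qquad\qquad
\textbf{(B)}\quad G_k:=225\sqrt{n_2}\;V_{\mathcal M_k}(S_2^{(k)}).
$$

Here $\mathcal M_k$ is spanned by the $W_i^{(k)}$ and $T_j^{(k)}$ together, and has dimension $r_k\le m_1+m_2$. The corresponding parameters are

$$
\vartheta:=m_1c_1+K(m_2c_2+225n_2)\ \text{ for (A)},\qquad \vartheta:=m_1c_1+225\sqrt{n_2}\sum_kr_k\ \text{ for (B)}.
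$$

Except in §3.3, Assumptions 1–3 hold and the barrier is (A) or (B). Define

$$
F:=c_1V_1+\sum_kG_k,\qquad \Phi_\mu(z):=\frac{g^\top z}{\mu}+F(z),\qquad \phi_\mu(y):=\frac{\eta(\mu,y)}{\mu}=\min_x\Phi_\mu(y,x),\qquad \kappa:=\frac{11}{15}.
$$

**Lemma 2.** *Both $F$ and $\kappa^2F$ are self-concordant on $\mathcal D$, and $\lambda(F,\cdot)^2\le\vartheta$. For $\mu>0$ and $y\in\mathcal F_0$, each subproblem in (4) has a unique minimizer $\bar x^{(k)}(\mu,y)$.*

*Proof.* Let $G$ be one of the $K+1$ summands of $F$. A direction $h$ displaces its slack by some matrix $B$. With $\ell$ as in Lemma 1,

$$
|G'''|\le22\,\ell G''\qquad\text{and}\qquad G''\ge225\,\ell^2. \tag{5}
$$

The second inequality comes from part 1 of that lemma for (A), and from part 3 for (B) and for $c_1V_1$. Thus $|G'''|\le2\kappa(G'')^{3/2}$, and summing gives $|F'''|\le2\kappa(F'')^{3/2}$. The first-derivative bounds of Lemma 1 and Cauchy–Schwarz give $(F')^2\le\vartheta F''$. If $F''=0$, then every $B$ vanishes by (5), so $h=0$ by Assumption 3.

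It remains to check the boundary behavior. Since $H(S)\succeq\|S\|^{-2}H(I)$, each summand is bounded below by $-O(\ln(2+\|z\|))$. It also tends to $+\infty$ when its slack $S$ approaches a singular matrix. For (A) this is due to the term $f$. In the other cases, fix one positive definite value $S_0$ of the slack. Then $L:=S_0-S$ is a bounded element of the relevant space $\mathcal L$, and

$$
\operatorname{tr}(S^{-1}LS^{-1}L)=\|S^{-1/2}S_0S^{-1/2}-I\|_F^2\to\infty .
$$

So the largest eigenvalue of $H(S)$ tends to infinity, while the smallest stays away from zero.

By Assumption 2 and convexity, the objective of (2) grows at least linearly in $\|x^{(k)}\|$ on its feasible set. This dominates the logarithmic lower bound on $G_k$. Hence a minimizer exists, and it is unique by strict convexity. $\square$

### 3.2 Derivatives of $\eta$ with respect to $y$

Call a vector *vertical* if its $y$-component is zero. The point $z(y):=(y,\bar x(\mu,y))$ depends smoothly on $(\mu,y)$ by the implicit function theorem. For $\xi\in\mathbb R^{m_1}$ let $h:=Dz(y)[\xi]$, a vector whose $y$-component is $\xi$. The optimality condition and its derivative say that, at $z(y)$,

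$$
D\Phi_\mu[u]=0\quad\text{and}\quad D^2F[h,u]=0\qquad\text{for all vertical }u. \tag{6}
$$

Differentiate $\Phi_\mu(z(y+t\xi))$ three times in $t$. The acceleration of this curve is vertical, so at each stage (6) removes the terms that contain it. We obtain

$$
D\phi_\mu[\xi]=D\Phi_\mu[h],\qquad D^2\phi_\mu[\xi,\xi]=D^2F[h,h],\qquad D^3\phi_\mu[\xi,\xi,\xi]=D^3F[h,h,h]. \tag{7}
$$

Solving (6) for $h$, one scenario at a time, gives

$$
\begin{aligned}
\nabla_y\eta&=b+\mu c_1\nabla V_1+\mu\sum_k\nabla_yG_k,\\
\nabla^2_{yy}\eta&=\mu c_1\nabla^2V_1+\mu\sum_k\Big(\nabla^2_{yy}G_k-\nabla^2_{yx}G_k\,(\nabla^2_{xx}G_k)^{-1}\nabla^2_{xy}G_k\Big),
\end{aligned} \tag{8}
$$

with $G_k$ differentiated at $(y,\bar x^{(k)})$. The subtracted term is missing from [2, (28)]. Proposition 8 of [2] discards it by treating the vanishing total derivative of $\nabla_xV_2(y,\bar x(y))$ as a partial derivative.

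### 3.3 Failure of the original barrier

In this subsection $G_k=c_2V_2^{(k)}$, as in [2]. The proximity measure there is $\delta(\mu,y)=\lambda(\phi_\mu,y)$. At each value of $\mu$, the algorithm takes Newton steps until $\delta\le\beta$, where $\beta\le1/6$, and then replaces $\mu$ by $\gamma\mu$.

**Example 1.** Let $K=m_1=m_2=n_1=1$, $n_2=2$, $b=d=1$, and

$$
S_1(y)=y,\qquad S_2(y,x)=\operatorname{diag}(x,\ y-1).
$$

Assumptions 1–3 hold, with $\mathcal F_0=(1,\infty)$. Here $V_1=-\ln y$ and $V_2=-\ln x$. Up to a function of $\mu$ alone, $\eta=y-225\mu\ln y$, and therefore

$$
\delta(\mu,y)=15\,\Big|\frac{y}{225\mu}-1\Big|.
$$

The start $y^0=2$, $\mu^0=2/225$ has $\delta=0$. But once $\mu\le1/450$, we have $\delta>15$ at **every** point of $\mathcal F_0$. For any $\gamma\in(0,1)$ and $\epsilon\le\gamma/450$, the algorithm must recenter at such a $\mu$. Whatever its step lengths, it either runs forever or leaves $\mathcal F_0$, after which its subproblem has no feasible point.

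This refutes Theorems 6 and 7 of [2]. It also refutes Theorem 5 there, since $\eta$ stays bounded as $y\downarrow1$. The Hessian formula plays no role, because $\nabla^2_{xy}V_2=0$. The faulty step is Proposition 6 of [2], which is used to bound $\ell$ in terms of $\nabla^2_{yy}V_2$. Here $\nabla^2_{yy}V_2=0$ although the slack moves with $y$.

Assuming complete recourse does not restore self-concordance.

**Example 2.** Change the slack to $S_2=\operatorname{diag}(x,\ y-1+\sigma x)$ with $\sigma>0$. The second stage is now strictly feasible for every $y$, and

$$V_2=\tfrac12\ln\big(x^{-2}+\sigma^2(y-1+\sigma x)^{-2}\big).$$

Fix $\mu$ and let $\sigma\downarrow0$. At each $y>1$, the implicit function theorem shows that $\phi_\mu,\phi_\mu',\phi_\mu''$ converge to their values in Example 1. At each $y\in(0,1)$ we have $\phi_\mu(y)\to\infty$, because $x>(1-y)/\sigma$ and $V_2\ge-\ln x$.

Suppose that $|\phi_\mu'''|\le2\Lambda(\phi_\mu'')^{3/2}$ with $\Lambda$ independent of $\sigma$. Then $(\phi''_\mu)^{-1/2}$ is $\Lambda$-Lipschitz, and its value at $1+\tau$ tends to $(1+\tau)/15$. Fix $\tau\in(0,1)$ with $\tau\Lambda<1/60$. For small $\sigma$ we get $\phi_\mu''\le900$ on $[1-\tau,1+\tau]$. Taylor's formula at $1+\tau$ then bounds $\phi_\mu(1-\tau)$, a contradiction. So no self-concordance constant depending only on the dimensions exists.

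## 4 Properties of $\eta$

### 4.1 Self-concordance of $\eta(\mu,\cdot)$

We return to the barriers (A) and (B), and keep the notation $\delta(\mu,y):=\lambda(\phi_\mu,y)$.

**Theorem 1.** *For every $\mu>0$, both $\phi_\mu$ and $\kappa^2\phi_\mu$ are self-concordant on $\mathcal F_0$. Moreover,*

$$
\delta(\mu,y)=\lambda\big(\Phi_\mu,(y,\bar x(\mu,y))\big)\qquad\text{for all }y\in\mathcal F_0. \tag{9}
$$

*Proof.* The third-derivative inequality and the positivity of the Hessian follow from (7) and Lemma 2.

For the boundary behavior, subtract the same linear function of $y$ from $\phi_\mu$ and $\Phi_\mu$, chosen so that $\phi_\mu$ has a stationary point. Then $\Phi_\mu$ has a unique minimizer, so its sublevel sets are compact subsets of $\mathcal D$. Their projections are the sublevel sets of $\phi_\mu$, which are therefore compact subsets of $\mathcal F_0$.

Every direction in $z$-space has the form $h+u$, with $h$ as in §3.2 and $u$ vertical. By (6), dropping $u$ preserves $D\Phi_\mu[h+u]$ and does not increase $\|h+u\|_z$. So the maximum defining $\lambda(\Phi_\mu,z)$ may be taken over the vectors $h$, and (7) gives (9). $\square$

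### 4.2 Dependence on $\mu$

This subsection is not used later. It records the corrected counterpart of [2, Theorem 5], a result of the type proved in [5].

Let dots denote derivatives in $\mu$ with $y$ and $\xi$ fixed, so that $\dot z$ and $\dot h$ are vertical. Differentiating the optimality condition in $\mu$ gives $\mu\|\dot z\|_z^2=-DF[\dot z]$, whence $\mu\|\dot z\|_z\le\sqrt\vartheta$. By (6) and (7),

$$
\partial_\mu D\eta[\xi]=DF[h],\qquad \partial_\mu D^2\eta[\xi,\xi]=D^2F[h,h]+\mu D^3F[h,h,\dot z].
$$

Lemma 2 and the standard bound $|D^3F[h,h,u]|\le2\|h\|_z^2\|u\|_z$ [9, §2.1] now give

$$
|\partial_\mu D\eta[\xi]|\le\Big(\frac\vartheta\mu D^2\eta[\xi,\xi]\Big)^{1/2},\qquad |\partial_\mu D^2\eta[\xi,\xi]|\le\frac{1+2\sqrt\vartheta}{\mu}\,D^2\eta[\xi,\xi].
$$

In the notation of [2, Definition 2], $\eta$ is thus a strongly self-concordant family with $\alpha_1=\mu$, $\alpha_2=\alpha_3=1$, $\alpha_4=\sqrt\vartheta/\mu$ and $\alpha_5=(\frac12+\sqrt\vartheta)/\mu$. We do not obtain the value $\alpha_5=1/\mu$ asserted in [2], whose derivation relies on Proposition 8 there.

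## 5 The Decomposition Algorithms

The following is Algorithm 1 of [2], applied to (4) with the derivatives (8). Subproblems are solved exactly.

**Algorithm 1.** Choose $y^0\in\mathcal F_0$, $\mu^0\ge\epsilon>0$, $\gamma\in(0,1)$ and $\beta>0$. Set $y:=y^0$ and $\mu:=\mu^0$. While $\mu\ge\epsilon$, do the following.

1. Solve the $K$ subproblems in (4).
2. Compute $\Delta y:=-[\nabla^2_{yy}\eta]^{-1}\nabla_y\eta$ and $\delta:=(\Delta y^\top\nabla_{yy}^2\eta\,\Delta y/\mu)^{1/2}$, which equals $\delta(\mu,y)$.
3. If $\delta>\beta$, set $y:=y+\theta\Delta y$ and return to step 1. Otherwise set $\mu:=\gamma\mu$.

The short-step algorithm uses $\theta=1$, and the long-step algorithm uses $\theta=1/(1+\delta)$.

## 6 Complexity Analysis

Let $N$ be any number with

$$
N\ge900\qquad\text{and}\qquad\vartheta\le2N. \tag{10}
$$

**For barrier (A), the value $N=N_0$ always qualifies**, since $225n_2\le m_2c_2$. For (B), it qualifies if $n_2\le n_1$ or $m_1\le m_2n_2$, since then $225\sqrt{n_2}\,r_k\le m_1c_1+2m_2c_2$.

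If $\delta(\mu^0,y^0)\le\beta$, no Newton step is taken at $\mu^0$. The number of later values of $\mu$ at which the algorithm recenters is at most

$$
\frac{\ln(\mu^0/\epsilon)}{\ln(1/\gamma)}\le\frac{\ln(\mu^0/\epsilon)}{1-\gamma}. \tag{11}
$$

So it suffices to analyze one reduction. Suppose that $\delta(\mu,y)\le\beta$, and put $z:=(y,\bar x(\mu,y))$ and $\mu^+:=\gamma\mu$. By (9), $\lambda(\Phi_\mu,z)\le\beta$. Since $\phi_{\mu^+}$ is a partial minimum of $\Phi_{\mu^+}$,

$$
\phi_{\mu^+}(y)-\inf\phi_{\mu^+}\ \le\ \Phi_{\mu^+}(z)-\inf\Phi_{\mu^+}. \tag{12}
$$

Both proofs bound the right side, which involves only the old subproblem solutions.

### 6.1 Short-step algorithms

**Theorem 2.** *Let Assumptions 1–3 hold, use barrier (A) or (B), and let $N$ satisfy (10). Take $\beta=(2-\sqrt3)/2$ and $\gamma=1-0.1/\sqrt N$, and suppose that $\delta(\mu^0,y^0)\le\beta$. Then the short-step algorithm stays in $\mathcal F_0$ and takes at most one Newton step per reduction of $\mu$. It terminates after at most $10\sqrt N\ln(\mu^0/\epsilon)$ Newton steps.*

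*Proof.* The functions $\Phi_\mu$, $\Phi_{\mu^+}$ and $F$ have the same Hessian, and $\gamma\nabla\Phi_{\mu^+}=\nabla\Phi_\mu-(1-\gamma)\nabla F$. By Lemma 2 and (10),

$$
\kappa\,\lambda(\Phi_{\mu^+},z)\le\kappa\,\frac{\beta+(1-\gamma)\sqrt\vartheta}{\gamma}\le\frac{11}{15}\cdot\frac{300}{299}\,\big(\beta+0.1\sqrt2\big)<0.203 .
$$

Apply Proposition 1(1) to $\kappa^2\phi_{\mu^+}$, then (12), then Proposition 1(2) to $\kappa^2\Phi_{\mu^+}$. This gives

$$
\omega\big(\kappa\,\delta(\mu^+,y)\big)\le\kappa^2\big(\Phi_{\mu^+}(z)-\inf\Phi_{\mu^+}\big)\le\omega_*(0.203)<0.024<\omega(0.237).
$$

Hence $\kappa\,\delta(\mu^+,y)<0.237$. By Proposition 1(3) for $\kappa^2\phi_{\mu^+}$, the full Newton step stays in $\mathcal F_0$, and

$$
\kappa\,\delta(\mu^+,y+\Delta y)\le(0.237/0.763)^2<0.097<\kappa\beta .
$$

One step therefore restores $\delta\le\beta$. Induction and (11) finish the proof. $\square$

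### 6.2 Long-step algorithms

**Lemma 3.** *If $\lambda(\Phi_\mu,z)\le1/6$, then $g^\top(z-w)\le2\vartheta\mu$ for all $w\in\mathcal D$.*

*Proof.* By Proposition 1(2), $\Phi_\mu$ has a minimizer $z^*$ with $\|z-z^*\|_z\le1/5$. Since $g/\mu=-\nabla F(z^*)$, Proposition 1(4) gives $g^\top(z^*-w)/\mu\le\vartheta$. Since also $g/\mu=\nabla\Phi_\mu(z)-\nabla F(z)$,

$$
g^\top(z-z^*)/\mu\le(1/6+\sqrt\vartheta)/5\le\vartheta .
$$

Add the two inequalities. $\square$

**Theorem 3.** *Let Assumptions 1–3 hold, use barrier (A) or (B), and let $N$ satisfy (10). Take $\beta=1/6$ and any $\gamma\in(0,1)$, and suppose that $\delta(\mu^0,y^0)\le\beta$. Then the long-step algorithm stays in $\mathcal F_0$ and terminates after at most*

$$
\Big(\frac2{1-\gamma}+\frac{320N}{\gamma}\Big)\ln\frac{\mu^0}{\epsilon}
$$

*Newton steps. For fixed $\gamma$, this is $O(N\ln(\mu^0/\epsilon))$.*

*Proof.* For every $w\in\mathcal D$, Proposition 1(2) and Lemma 3 give

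$$
\Phi_{\mu^+}(z)-\Phi_{\mu^+}(w)=\Phi_\mu(z)-\Phi_\mu(w)+\frac{1-\gamma}{\gamma\mu}\,g^\top(z-w)\le\omega_*(1/6)+\frac{4N(1-\gamma)}\gamma .
$$

By (12), the same quantity bounds $\phi_{\mu^+}(y)-\inf\phi_{\mu^+}$. By Theorem 1 and Proposition 1(1), each damped step taken with $\delta>1/6$ stays in $\mathcal F_0$ and lowers $\phi_{\mu^+}$ by at least $\omega(1/6)>1/80$. Since $80\,\omega_*(1/6)<2$, recentering takes at most $2+320N(1-\gamma)/\gamma$ steps. Multiply by (11). $\square$

Both algorithms return an approximate solution of (1). The last centered value of $\mu$ is less than $\epsilon/\gamma$, and $\mathcal D$ is dense in the feasible set of (1)–(2). By Lemma 3, the final point $(y,\bar x)$ is therefore feasible and within $4N\epsilon/\gamma$ of the optimal value.

## 7 Concluding Remarks

The barrier of [2] measures volume only in the directions $T_j^{(k)}$, whereas the first-stage Newton method also moves the slack in the directions $W_i^{(k)}$. Correction (A) controls these directions with a logarithmic term, and correction (B) includes them in the volume. Either supplies the second inequality in (5), and the iteration bounds then follow.

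Correction (A) stays closest to [2], but its volumetric term does not improve the worst-case bound. The hybrid of [1, 12] does better. Take

$$
G_k:=\tfrac{225}2\Big(\sqrt{n_2/r_k}\;V_{\mathcal M_k}+\sqrt{r_k/n_2}\;f\Big)(S_2^{(k)}).
$$

By (3), $V''f''\ge\ell^4$, so the arithmetic–geometric mean inequality gives (5). Theorems 1–3 then hold with the same proofs and with $\vartheta=m_1c_1+225\sum_k\sqrt{r_kn_2}$. This is at most $N_0$ in all dimensions, because $r_k\le n_2^2$.

Song and Zhang [10] have recently constructed semidefinite barriers whose parameter is nearly linear in the number of variables. We have not studied their use in decomposition.
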